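# A Short Proof of Rapid Mixing for Contingency Tables with a Constant Number of Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryan, Dyer, Goldberg, Jerrum and Martin [5] proved that the "2×2 heat-bath" chain on contingency tables with given row and column sums is rapidly mixing when the number of rows is constant. We give a short, elementary proof. For $m\times n$ tables with $m$ fixed and arbitrary row and column sums, it shows that the inverse spectral gap is $O(n^{6m^2+16m})$. As in [5], we first study a chain with a larger window, but we replace the balanced permutations of Morris and Sinclair by a walk along the edges of a polytope. We then pass to the 2×2 chain using paths whose increments depend only on the difference of their endpoints.

## 1 Introduction

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be vectors of positive integers with the same total $N$. A *contingency table* with *margins* $(r,c)$ is an $m\times n$ matrix of non-negative integers whose row sums are $r$ and whose column sums are $c$. The set of these tables is denoted by $\Sigma_{r,c}$. The need to sample uniformly from it arises in statistics, notably in the test of Diaconis and Efron [6].

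Several polynomial-time algorithms for this task are now known. For constant $m$, Cryan and Dyer [4] and Dyer [9] gave counting and sampling algorithms based on dynamic programming. A recent preprint of OpenAI [17] gives a sampler for arbitrary dimensions and margins, built on an auxiliary chain with an enlarged state space. Our subject is the natural chain $\mathcal M_{2\times2}$, which repeatedly resamples a random $2\times 2$ subtable.

We recall what is known about local chains of this kind. The walk of Diaconis and Gangolli [7] changes four entries by $\pm1$. The bounds for it and its variants, such as those of [3, 14], are polynomial in $N$ rather than in $\log N$. Dyer, Kannan and Mount [11] obtained a dependence on $\log N$ for sufficiently large margins by sampling from a polytope instead. Dyer and Greenhill [10] introduced $\mathcal M_{2\times2}$ and proved that it mixes rapidly when $m=2$. Cryan, Dyer, Goldberg, Jerrum and Martin [5] extended this to every constant $m$, and we know of no other proof of their theorem. (Fu, Qin and Wang [12] have recently proved rapid mixing for all feasible margins in the different setting of 0/1 matrices.)

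The proof in [5] has two stages. The first treats a heat-bath chain $\mathcal M_{\rm HB}$ which resamples a constant number of whole columns. One table is turned into another column by column, and the row sums are controlled by interlacing two kinds of balanced permutations, taken from the work of Morris and Sinclair [16] on the knapsack problem. The second stage compares $\mathcal M_{\rm HB}$ with $\mathcal M_{2\times2}$. It routes flow through an "inner domain" of tables, using a potential function and a case analysis.

We keep the two stages and replace both arguments. In the first, we allow up to $m$ columns to be only fractionally exchanged, so that the row sums are exact at all times. A short induction shows that the exchanged columns can always be described by one of $n^{O(m)}$ patterns, which are fixed in advance. No permutations are needed. In the second, we use the greedy path between two tables. Its increments depend only on their difference, so it suffices to count differences. One counting lemma serves both stages. The only results we quote are the spectral bound on mixing time and textbook facts about faces of polytopes. The resulting exponent of $n$ is $O(m^2)$, whereas that of [5] is at least $68m^4$ (see [13]).

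Several ideas are borrowed. From [5] we take the two-stage plan, the exchange of columns, the use of columns holding the largest entries of each row, and the splitting of entries into quotients and remainders. Encoding a pair of states by a complementary state is due to Jerrum and Sinclair [15]. The closest precedent for our patterns is the necklace-splitting algorithm of Alon and Graur [1], which repeatedly halves a few fractional intervals and rounds in the manner of Beck and Fiala [2]. That algorithm finds a single balanced set, and we need a whole path of them.

Section 2 defines the chains and states the result, Theorem 1. Section 3 proves two general lemmas. Theorem 4 in Section 4 bounds the spectral gap of $\mathcal M_{\rm HB}$, and Theorem 8 in Section 5 transfers the bound to $\mathcal M_{2\times2}$.

## 2 Definitions

We assume $m,n\ge2$, since otherwise there is only one table. We write $\Omega=\Sigma_{r,c}$, and $X_j$ for column $j$ of a matrix $X$. Inequalities between vectors are componentwise.

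A *window* is the set of cells in some chosen rows and columns. Any family $\mathcal W$ of windows defines a *heat-bath chain* on $\Omega$. A step of this chain does nothing with probability $1/2$. Otherwise it picks $W\in\mathcal W$ uniformly, and moves to a uniformly random table that agrees with the current one outside $W$.

The chain $\mathcal M_{2\times2}$ uses all $2\times2$ windows. For a parameter $k$ with $2\le k\le n$, the chain $\mathcal M_{\rm HB}$ uses all $m\times k$ windows. We identify a window containing all the rows with its set of columns.

The *mixing time* $\tau(\epsilon)$ is the least $t$ such that, from every initial table, the distribution after $t$ steps is within total variation distance $\epsilon$ of uniform.

**Theorem 1** *For each $m\ge2$ there is a constant $C_m$ such that, for all $n\ge 2$, all margins $(r,c)$ and all $0<\epsilon<1$, the mixing time of $\mathcal M_{2\times2}$ satisfies*
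$$\tau_{2\times2}(\epsilon)\le C_m\,n^{6m^2+16m}\,(n\log N+\log\epsilon^{-1}).$$

## 3 Background

Means, variances and inner products of functions on a set of tables are taken with respect to the uniform distribution. For a window $W$, group the tables into *classes* according to their entries outside $W$. Let $E_Wf(Z)$ be the mean of $f$ on the class of $Z$. Then $E_W$ is an orthogonal projection, and
$$\mathcal E_W(f):=\langle f,(I-E_W)f\rangle=\|f-E_Wf\|^2$$
is the average of the variances of $f$ on the classes, weighted by their sizes.

The heat-bath chain of $\mathcal W$ has transition matrix $\frac12I+\frac1{2|\mathcal W|}\sum_{W}E_W$, which is symmetric and positive semidefinite. Its *spectral gap* is the largest $\gamma$ such that
$$\gamma\operatorname{Var}f\le\frac1{2|\mathcal W|}\sum_{W\in\mathcal W}\mathcal E_W(f)\qquad\text{for all }f:\Omega\to\mathbb R. \tag{1}$$
If $\gamma>0$, the standard spectral bound (see Sinclair [19, Proposition 1]) gives
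$$\tau(\epsilon)\le\big\lceil\gamma^{-1}(\log|\Omega|+\log\epsilon^{-1})\big\rceil,\qquad\text{where }\log|\Omega|\le mn\log(N+1). \tag{2}$$

Subtables may have zero rows or columns, so we allow zero margins in the lemmas below. Any two non-negative integer vectors with equal totals are the margins of some table. To find one, add units one at a time, each in a row and a column whose sums are still too small.

Our first lemma is a form of the multicommodity flow bound [19]. As was observed in [5], for a heat-bath chain it is enough to control the flow through each state. A *$\mathcal W$-path* is a sequence of tables in which any two consecutive terms agree outside some window of $\mathcal W$.

**Lemma 2** *Let $\Sigma$ be the set of tables with given margins. For each $(X,Y)\in\Sigma^2$, suppose we have a random $\mathcal W$-path in $\Sigma$ from $X$ to $Y$ with at most $L$ terms. Define the* load *of $Z\in\Sigma$ to be its expected number of occurrences, summed over all these paths. If every load is at most $K|\Sigma|$, then every $f:\Sigma\to\mathbb R$ satisfies*
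$$\operatorname{Var}f\le2KL\sum_{W\in\mathcal W}\mathcal E_W(f).$$

**Proof:** Put $g=\max_{W\in\mathcal W}|f-E_Wf|$. If $Z$ and $Z'$ agree outside $W$, then $E_Wf(Z)=E_Wf(Z')$, so $|f(Z)-f(Z')|\le g(Z)+g(Z')$. For a path $(Z^t)$ from $X$ to $Y$, the Cauchy–Schwarz inequality therefore gives
$$(f(X)-f(Y))^2\le\Big(2\sum_tg(Z^t)\Big)^2\le4L\sum_tg(Z^t)^2 .$$
Taking expectations and summing over $(X,Y)$, we get
$$2|\Sigma|^2\operatorname{Var}f\le4LK|\Sigma|\sum_{Z\in\Sigma}g(Z)^2\le4LK|\Sigma|^2\sum_{W\in\mathcal W}\mathcal E_W(f).\qquad\square$$

The second lemma limits how fast the number of tables can grow with the margins.

**Lemma 3** *Let $(a,b)$ and $(a',b')$ be margins of $m\times k$ tables, and let $q$ be a positive integer with $a\le qa'$ and $b\le qb'$. Then $|\Sigma_{a,b}|\le q^{mk}|\Sigma_{a',b'}|$.*

**Proof:** Write each $X\in\Sigma_{a,b}$ as $qG+R$, where $G$ is a non-negative integer matrix and $R$ has entries in $\{0,\dots,q-1\}$. At most $q^{mk}$ remainders $R$ occur. Fix one of them. The margins of $G$ are then determined, and they are at most $(a',b')$. Choose one table $V$ whose margins are the shortfall. The map $X\mapsto G+V$ sends the tables with remainder $R$ injectively into $\Sigma_{a',b'}$. $\square$

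## 4 Analysis of the chain with a larger window

In this section we prove the following.

**Theorem 4** *If $\min\{6m,n\}\le k\le n$, then the spectral gap of $\mathcal M_{\rm HB}$ satisfies*
$$\gamma_{\rm HB}^{-1}\le2^{8m+4}\,n^{6m^2+10m+k}.$$

The chain called $\mathcal M_{\rm HB}$ in [5] has a constant $k>6m$ and holding probability $3/4$, which only halves the gap. So Theorem 4 and (2) also give Theorem 7 of [5].

### 4.1 Constructing the flow

We first join two tables by a sequence of real matrices with the correct margins. We then replace each matrix by an integer table.

#### 4.1.1 Paths with few patterns

A *pattern* is a word $p$ in the letters $0,1,*$ with at most $m$ stars. A real vector $\phi$ of the same length *matches* $p$ if $\phi_j=p_j$ whenever $p_j\ne*$. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors.

We use the following facts about polytopes [20, Chapters 2 and 3]. Intersections of faces are faces, and so are faces of faces. Every non-empty face contains a vertex. Any two vertices of a polytope are joined by a path of edges.

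**Lemma 5** *There is a set $\mathcal P$ of at most $(2n)^{4m}$ patterns of length $n$, depending only on $m$ and $n$, with the following property. Let $w_1,\dots,w_n$ be vectors with sum zero in a real vector space of dimension $m-1$, and let*
$$Q=\Big\{\phi\in[0,1]^n:\ \sum_j\phi_jw_j=0\Big\}.$$
*Then there are points $\mathbf 0=\phi^0,\phi^1,\dots,\phi^\ell=\mathbf 1$ of $Q$ and distinct patterns $p^1,\dots,p^\ell\in\mathcal P$ such that $\phi^{t-1}$ and $\phi^t$ both match $p^t$, for $1\le t\le\ell$.*

**Proof:** Distinctness can be arranged at the end: if $p^s=p^t$ with $s<t$, delete $p^{s+1},\dots,p^t$ and $\phi^s,\dots,\phi^{t-1}$.

Suppose first that $n=2^h$. Let $\mathcal P_0=\{*\}$. Let $\mathcal P_h$ consist of the words with at most $m$ stars that can be obtained from a member of $\mathcal P_{h-1}$ by writing $00$ for each $0$, $11$ for each $1$, and any two letters for each star. Then $|\mathcal P_h|\le9^m|\mathcal P_{h-1}|$, so $|\mathcal P_h|\le9^{mh}$.

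We show by induction that $\mathcal P_h$ has the required property. For $h=0$, take $\ell=1$ and $p^1=*$. For $h\ge1$, apply the inductive hypothesis to the $n/2$ vectors $w_{2j-1}+w_{2j}$. This gives points $\phi^0,\dots,\phi^\ell$ and patterns $p^1,\dots,p^\ell\in\mathcal P_{h-1}$. The sets
$$F_t=\{\psi\in Q:\ \psi_{2j-1}=\psi_{2j}=p^t_j\text{ whenever }p^t_j\ne*\}$$
are faces of $Q$. Writing each coordinate of $\phi^t$ twice shows that $\mathbf 0\in F_1$, that $\mathbf 1\in F_\ell$, and that $F_t\cap F_{t+1}\neq\emptyset$ for $1\le t<\ell$. Thus consecutive faces share a vertex of $Q$. Since $\mathbf 0$ and $\mathbf 1$ are also vertices, we can walk from $\mathbf 0$ to $\mathbf 1$ along edges of $Q$, each of which lies in some $F_t$. It remains to find, for each such edge $e\subseteq F_t$, a member of $\mathcal P_h$ that both ends of $e$ match.

Let $\psi$ be the midpoint of $e$. Form a word $p$ from $\psi$ by writing a star for each coordinate other than $0$ or $1$. Both ends of $e$ lie in $[0,1]^n$, so they agree with $p$ in its unstarred positions. Suppose that $p$ has more than $m$ stars. Then the vectors $u$ supported on the starred positions with $\sum_ju_jw_j=0$ form a space of dimension at least $2$. For every small $u$ in this space, both $\psi+u$ and $\psi-u$ lie in $Q$, and hence in the face $e$. This is impossible, as $e$ has dimension $1$. So $p$ has at most $m$ stars. Since $\psi\in F_t$, the word $p$ arises from $p^t$ by the substitution above, and therefore $p\in\mathcal P_h$. This completes the induction.

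For general $n$, choose $h$ with $n\le2^h<2n$. Pad the list $w_1,\dots,w_n$ with zero vectors, and afterwards keep only the first $n$ positions of every point and pattern. The number of patterns is at most $9^{mh}\le(2^h)^{4m}\le(2n)^{4m}$. $\square$

#### 4.1.2 From real matrices to tables

Let $X,Y\in\Omega$. The vectors $w_j=Y_j-X_j$ sum to zero. They lie in the $(m-1)$-dimensional subspace of $\mathbb R^m$ on which the coordinates sum to zero. Fix points $\phi^t$ and patterns $p^t$ for them as in Lemma 5, and define real matrices $A^t$ and $\bar A^t$ by
$$A^t_j=X_j+\phi^t_jw_j,\qquad\bar A^t_j=Y_j-\phi^t_jw_j .$$
Their $j$th columns are convex combinations of $X_j$ and $Y_j$, and $\phi^t\in Q$. So both matrices are non-negative and have margins exactly $(r,c)$. Also $A^0=X$ and $A^\ell=Y$.

For $1\le t\le\ell$, let $W^t$ consist of the following columns, with ties broken by least index:

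- the starred positions of $p^t$;
- for each row $i$, a column holding the largest entry of row $i$ of $A^t$;
- for each row $i$, a column holding the largest entry of row $i$ of $\bar A^t$.

Then $|W^t|\le3m$. Outside $W^t$, each column of $A^t$ is a column of $X$ or of $Y$. Hence the part of $A^t$ inside $W^t$ has non-negative integer margins, and some table of $\Omega$ agrees with $A^t$ outside $W^t$. Let $Z^t$ be a uniformly random such table. Our path is
$$X,\ Z^1,\ \dots,\ Z^\ell,\ Y. \tag{3}$$

The matrices $A^{t-1}$ and $A^t$ differ only in the starred columns of $p^t$, which belong to $W^t$. Therefore $Z^{t-1}$ and $Z^t$ agree outside $W^{t-1}\cup W^t$. Likewise $X$ and $Z^1$ agree outside $W^1$, and $Z^\ell$ and $Y$ agree outside $W^\ell$. Each step of (3) thus changes at most $\min\{6m,n\}\le k$ columns, so (3) is a path for the family of $m\times k$ windows.

### 4.2 Analysis of the flow

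Say that $(X,Y)$ *uses* the pair $(p,W)$ if $(p^t,W^t)=(p,W)$ for some $t$. This index $t=t(X,Y)$ is unique, because the patterns along a path are distinct.

**Lemma 6** *For every $(p,W)$ and every $Z\in\Omega$,*
$$\sum_{(X,Y)\text{ using }(p,W)}\Pr[Z^t=Z]\le n^{6m^2}|\Omega| .$$

**Proof:** Independently of $Z^t$, choose $\bar Z^t$ uniformly among the tables that agree with $\bar A^t$ outside $W$. Such tables exist for the same reason as before. It suffices to show, for each $\bar Z\in\Omega$, that
$$\sum_{(X,Y)\text{ using }(p,W)}\Pr[Z^t=Z,\ \bar Z^t=\bar Z]\le n^{6m^2}. \tag{4}$$
Let $T(a)$ denote the number of $m\times|W|$ tables with row sums $a$ and column sums $(c_j)_{j\in W}$. Let $s$ and $\bar s$ be the vectors of row sums of $Z$ and $\bar Z$ inside $W$. Every non-zero term of (4) equals $1/(T(s)T(\bar s))$. We may assume that there is such a term.

If $(X,Y)$ gives a non-zero term, then for each $j\notin W$ we have
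$$(X_j,Y_j)=\begin{cases}(Z_j,\bar Z_j)&\text{if }p_j=0,\\(\bar Z_j,Z_j)&\text{if }p_j=1.\end{cases}$$
So $X$ and $Y$ are determined outside $W$. Their row sums inside $W$, say $a$ and $b$, are then determined too. Hence there are at most $T(a)T(b)$ non-zero terms.

For such a pair, $Z$ and $A^t$ have the same row sums and agree outside $W$. Since $W$ holds a largest entry of each row of $A^t$,
$$s_i=\sum_{j\in W}A^t[i,j]\ \ge\ \frac{r_i}n\ \ge\ \frac{a_i}n .$$
Lemma 3 with $q=n$ now gives $T(a)\le n^{m|W|}T(s)\le n^{3m^2}T(s)$. The same argument with $\bar A^t$ gives $T(b)\le n^{3m^2}T(\bar s)$. This proves (4). $\square$

**Proof of Theorem 4:** Put $M=(2n)^{4m}$. Each path (3) has at most $M+2\le2M$ terms. A set $W^t$ is specified by $p^t$ and a list of $2m$ columns, so at most $Mn^{2m}$ pairs $(p,W)$ are ever used. The endpoints of the paths contribute $2|\Omega|$ to each load. By Lemma 6, every load is therefore at most
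$$\big(2+Mn^{6m^2+2m}\big)|\Omega|\le2Mn^{6m^2+2m}|\Omega| .$$
Lemma 2 yields
$$\operatorname{Var}f\le2^{8m+3}n^{6m^2+10m}\sum_{|W|=k}\mathcal E_W(f).$$
There are $\binom nk\le n^k$ windows, so the theorem follows from (1). $\square$

## 5 The 2×2 chain

### 5.1 The comparison

The comparison needs only a bound for tables of constant size that is independent of the margins. We prove it in Section 5.2.

**Lemma 7** *Let $m,k\ge2$, and let $\Sigma=\Sigma_{a,b}$ be the set of $m\times k$ tables with given non-negative margins. Then every $f:\Sigma\to\mathbb R$ satisfies*
$$\operatorname{Var}f\le(mk)^{mk+6}\operatorname*{avg}_S\mathcal E_S(f),$$
*where the average is over all $2\times2$ windows $S$.*

**Theorem 8** *For $2\le k\le n$, the spectral gaps of the two chains satisfy $\gamma_{2\times2}\ge(mk)^{-(mk+6)}\gamma_{\rm HB}$.*

**Proof:** Let $f:\Omega\to\mathbb R$ and let $W$ be an $m\times k$ window. Each class of $W$ is a copy of some $\Sigma_{a,b}$. For every $2\times2$ window $S\subseteq W$, it is also a union of classes of $S$. Apply Lemma 7 to each class of $W$ and take the average weighted by size. This gives
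$$\mathcal E_W(f)\le(mk)^{mk+6}\operatorname*{avg}_{S\subseteq W}\mathcal E_S(f).$$
Now average over $W$. By symmetry all $2\times2$ windows receive the same weight, so the theorem follows from (1). $\square$

### 5.2 Tables of constant size

We prove Lemma 7 by a second application of Lemma 2. The paths come from the usual greedy argument that $2\times2$ moves connect all tables (compare [7]), with each move made as large as possible.

#### 5.2.1 The paths

Let $X,Y\in\Sigma$. Start with $Z=X$, and write $D=Y-Z$ for the current difference. For rows $i<i'$ and columns $j\ne j'$, *step $(i,i',j,j')$* computes
$$\delta=\max\big\{0,\ \min\{D[i,j],\,-D[i,j'],\,-D[i',j]\}\big\}.$$
It adds $\delta$ to $Z[i,j]$ and $Z[i',j']$, and subtracts $\delta$ from $Z[i,j']$ and $Z[i',j]$.

If $\delta>0$, the three entries $D[i,j]$, $D[i,j']$ and $D[i',j]$ move towards zero without passing it, and at least one of them reaches zero. In particular, the two entries of $Z$ that decrease stay at least as large as the corresponding entries of $Y$. So $Z$ remains in $\Sigma$.

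Perform every step once, in lexicographic order. This gives a path for the family of $2\times2$ windows, with $1+\binom m2k(k-1)\le(mk)^2$ terms. We must check that it ends at $Y$.

Call the steps with first index $i$ *phase $i$*. We claim that rows $1,\dots,i$ of $D$ are zero after phase $i$. By induction, the rows above row $i$ are zero when the phase begins, and the phase does not touch them. Suppose that row $i$ is non-zero when the phase ends. All row and column sums of $D$ are zero, so at that time there are $j$, $j'$ and $i'>i$ with
$$D[i,j]>0,\qquad D[i,j']<0,\qquad D[i',j]<0. \tag{5}$$
During the phase, entries of row $i$ only move towards zero. So the first two inequalities held throughout it. By the first, no step of the phase with $\delta>0$ had $j$ as its fourth index. Hence $D[i',j]$ also moved only towards zero, and all of (5) held throughout the phase. But then step $(i,i',j,j')$ made one of these three entries zero, a contradiction.

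After phase $m-1$, the last row of $D$ is zero as well, because the column sums are zero. Thus $Z=Y$.

#### 5.2.2 Analysis of the paths

All the increments along the path are determined by $\Delta=Y-X$, much as for the standard paths in a Cayley graph [8]. Hence $\Delta$, an index $t$, and the $t$th table on the path together determine $X$ and $Y$. Every load is therefore at most $(mk)^2$ times the number of possible differences $\Delta$.

We count the differences by a crude lattice analogue of the Rogers–Shephard inequality [18]. Put $U[i,j]=\min\{a_i,b_j\}$. Both $X[i,j]$ and $Y[i,j]$ lie between $0$ and $U[i,j]$, so $U+\Delta$ is a non-negative integer matrix with the same margins as $U$. Row $i$ of $U$ has sum at most $ka_i$, and column $j$ has sum at most $mb_j$. By Lemma 3 with $q=mk$, there are at most $(mk)^{mk}|\Sigma|$ differences.

Lemma 2 now applies with $L=(mk)^2$ and $K=(mk)^{mk+2}$, and gives
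$$\operatorname{Var}f\le2(mk)^{mk+4}\sum_S\mathcal E_S(f).$$
There are at most $(mk)^2/4$ windows $S$, so Lemma 7 follows. $\square$

### 5.3 Proof of Theorem 1

Take $k=\min\{6m,n\}$. Theorems 4 and 8 give
$$\gamma_{2\times2}^{-1}\le(6m^2)^{6m^2+6}\,2^{8m+4}\,n^{6m^2+16m}.$$
Since $N\ge2$, we have $\log(N+1)\le2\log N$. Substituting in (2) proves Theorem 1. $\square$

## References

[1] N. Alon and A. Graur, Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.

[2] J. Beck and T. Fiala, "Integer-making" theorems. *Discrete Applied Mathematics*, **3**, 1981, pp. 1–8.

[3] F.R.K. Chung, R.L. Graham and S.-T. Yau, On sampling with Markov chains. *Random Structures & Algorithms*, **9**, 1996, pp. 55–77.

[4] M. Cryan and M. Dyer, A polynomial-time algorithm to approximately count contingency tables when the number of rows is constant. *Journal of Computer and System Sciences*, **67**, 2003, pp. 291–310.

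[5] M. Cryan, M. Dyer, L.A. Goldberg, M. Jerrum and R. Martin, Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows. *SIAM Journal on Computing*, **36**, 2006, pp. 247–278.

[6] P. Diaconis and B. Efron, Testing for independence in a two-way table: new interpretations of the chi-square statistic (with discussion). *Annals of Statistics*, **13**, 1985, pp. 845–913.

[7] P. Diaconis and A. Gangolli, Rectangular arrays with fixed margins. In *Discrete Probability and Algorithms*, Springer, New York, 1995, pp. 15–41.

[8] P. Diaconis and L. Saloff-Coste, Comparison techniques for random walk on finite groups. *Annals of Probability*, **21**, 1993, pp. 2131–2156.

[9] M. Dyer, Approximate counting by dynamic programming. *Proceedings of the 35th ACM Symposium on Theory of Computing*, 2003, pp. 693–699.

[10] M. Dyer and C. Greenhill, Polynomial-time counting and sampling of two-rowed contingency tables. *Theoretical Computer Science*, **246**, 2000, pp. 265–278.

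[11] M. Dyer, R. Kannan and J. Mount, Sampling contingency tables. *Random Structures & Algorithms*, **10**, 1997, pp. 487–506.

[12] W. Fu, Q. Qin and G. Wang, Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

[13] C. Greenhill, Making Markov chains less lazy. arXiv:1203.6668, 2012.

[14] D. Hernek, Random generation of $2\times n$ contingency tables. *Random Structures & Algorithms*, **13**, 1998, pp. 71–79.

[15] M. Jerrum and A. Sinclair, Approximating the permanent. *SIAM Journal on Computing*, **18**, 1989, pp. 1149–1178.

[16] B. Morris and A. Sinclair, Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, **34**, 2004, pp. 195–226.

[17] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, September 2026.

[18] C.A. Rogers and G.C. Shephard, The difference body of a convex body. *Archiv der Mathematik*, **8**, 1957, pp. 220–233.

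[19] A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, **1**, 1992, pp. 351–370.

[20] G.M. Ziegler, *Lectures on Polytopes*. Springer, New York, 1995.
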